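# A SQUARE ROOT LAW FOR EXACT MONTE CARLO SOLUTION OF STOCHASTIC PROGRAMS WITH A CUBE OF WEAK SHARP MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Homem-de-Mello proved that Monte Carlo approximations of a convex piecewise linear stochastic program, with finitely many scenarios and a bounded solution set, are eventually exact. In their separable examples, one of which has a cube of optimal solutions, the required sample size is logarithmic in the dimension $m$. We determine the worst case over convex problems whose solution set is a cube of weak sharp minima. Let $K$ bound the ratio of the Lipschitz constant to the sharpness constant. For fixed $K\ge10$ and all large $m$, the worst case sample size at 95% confidence is, up to absolute constants, $K\sqrt m$ in the $\ell_1$ norm and $K^{3/2}\sqrt m$ in the Euclidean norm. The $\ell_1$ lower bound is attained by an explicit two-stage linear program with $O(m)$ variables and constraints and independent Bernoulli variables on the right-hand side. If the cube is replaced by an arbitrary polytope defined by $2m$ inequalities, the worst case in the $\ell_1$ norm, for fixed $K\ge96$, becomes linear in $m$.

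**Key words.** Two-stage stochastic programming, sample average approximation, weak sharp minima, finite convergence, lower bounds

**AMS subject classifications.** 90C15, 90C25

## 1. Introduction

Consider the convex stochastic program

$$\operatorname*{Min}_{x\in\Theta}\ \{f(x):=\mathbb E\,h(x,\omega)\},\qquad \Theta\subset\mathbb R^m, \tag{1.1}$$

and its approximation by an i.i.d. sample $\omega^1,\dots,\omega^N$,

$$\operatorname*{Min}_{x\in\Theta}\ \Big\{\hat f_N(x):=N^{-1}\sum_{j=1}^N h(x,\omega^j)\Big\}. \tag{1.2}$$

Let $A$ and $A_N$ be their sets of optimal solutions. Call (1.1) *polyhedral* if it has finitely many scenarios, each $h(\cdot,\omega)$ is convex piecewise linear, and $\Theta$ is a polyhedron. For polyhedral problems with $A$ nonempty and bounded, Shapiro and Homem-de-Mello [11, Theorems 2.3 and 3.2] showed that the event

$$\mathcal M_N:=\{A_N\text{ is a nonempty face of }A\}$$

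fails with probability exponentially small in $N$. Their separable median problems need only $O(\log m)$ observations. On numerical evidence they suggested, with reservations, that separability is not a major reason for this speed. We ask how large $N$ must be for a well conditioned problem with more than one optimal solution.

For a unique solution, the sample size was related to a condition number in [12]. Covering arguments (see [10, Chapter 5]) give estimates that grow at least linearly in $m$. Tian and Royset [13, Section 5.3] obtain eventual exactness for sharp solution sets under separability or definability assumptions, which is an asymptotic statement in fixed dimension. Areces, Duchi and Sommers [1] give a convex example with infinitely many scenarios in which, at every sample size, some solution of (1.2) is not optimal.

For *approximate* optimality of general convex Lipschitz problems, the worst case is known to be linear in $m$. Following [9], Feldman [7] proved this lower bound for some solution of (1.2), and Burla and Livni [4] proved it for all solutions. Carmon, Livni and Yehudayoff [5] gave the upper bound with nearly optimal dependence on the accuracy. These results impose no sharpness and do not prescribe the solution set.

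To see what is at issue, take $h(x,Y)=\sum_i|Y_i-x_i|$, with the $Y_i$ independent and uniform on $\{-1,-\frac12,\frac12,1\}$, as in [11, Section 4.1]. Here $A=[-\frac12,\frac12]^m$. In the $\ell_1$ norm, which is used for the median problem in [11, Section 5], $h$ has Lipschitz constant $\kappa=1$, and $f$ grows at rate at least $c=\frac12$ away from $A$. The event $\mathcal M_N$ fails with probability at most $2m(3/4)^{N/2}$.

Now let the $Y_i$ be independent Bernoulli variables with a small mean $q$. Write $e_k(x)$ for the sum of the $k$ largest of the numbers $(x_i-1)_+$, and put

$$h(x,Y):=\sum_{i=1}^m(Y_i-q)x_i+\Big[e_m(x)+\max_l\,(x_l+Y_l)-2\Big]_++c\,e_k(x),\qquad \Theta:=[0,2]^m, \tag{1.3}$$

with $c\le\frac12$ and $k\approx2c/q$. The solution set is again a cube, $[0,1]^m$, and $f$ grows at rate at least $c$ away from it. The last term of (1.3) penalizes leaving the cube in a few coordinates, and the middle term penalizes leaving it in many.

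A sample of size $N\le1/q$, however, shows no success in a fixed fraction of the coordinates. By setting the other coordinates to zero and pushing these slightly above one, we switch off the middle term in every sampled scenario. The push gains at a rate of order $qm$ and costs at a rate of order $c^2/q$. It therefore pays even when $1/q$ is of order $\sqrt m/c$, and then *no* solution of (1.2) is optimal.

Our main result is that this example is the worst possible, up to an absolute constant, when $A$ is a cube, $\kappa/c$ is fixed and $m$ is large. Thus neither the logarithm of the separable case nor the linear growth of the general theory is the right answer. The difficulty in the upper bound is that (1.2) selects one of $2^m$ vertices, and this choice can reveal a great deal about the sample.

Section 2 states the assumptions and treats general polytopes. Section 3 contains the square root law. The examples behind all lower bounds are analyzed in section 4, and section 5 gives concluding remarks.

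## 2. Polyhedral solution sets

Throughout, $\Theta$ is closed and convex, and $h(x,\cdot)$ is integrable for every $x$. We fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and denote the optimal value of (1.1) by $f^*$.

**Assumption (A)** The set $A$ is nonempty and compact, and for some $c>0$,

$$f(x)\ge f^*+c\operatorname{dist}(x,A),\qquad\forall\,x\in\Theta.$$

**Assumption (B)** For every $\omega$, the function $h(\cdot,\omega)$ is convex and Lipschitz continuous on $\mathbb R^m$ with constant $\kappa>0$.

Assumption (A) says that $A$ is a set of weak sharp minima [3]. A polyhedral problem with nonempty bounded $A$ satisfies both assumptions. For $K\ge1$, we say that a problem is *$K$-conditioned* if (A) and (B) hold with $\kappa/c\le K$. Our upper bounds allow arbitrary distributions, with outer probability understood where necessary. Our lower bounds use only polyhedral problems.

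THEOREM 2.1. (a) *Suppose that the problem is $K$-conditioned in some norm and that $A$ is defined by $n$ linear inequalities. Then*

$$P(\mathcal M_N^c)\le2^n(1+24K)^m\,e^{-N/(72K^2)}.$$

(b) *For $K\ge96$ and $m\ge20$ there is a polyhedral problem, $K$-conditioned in the $\ell_1$ norm, with $A$ defined by at most $2m$ linear inequalities, such that*

$$P(A_N\cap A\ne\emptyset)\le e^{-m/96}\qquad\text{for all }N\le Km/5000.$$

Part (b) is proved in section 4.3. Part (a) is a routine combination of the ideas of [11] with a covering argument, and serves as a benchmark. It uses the following reduction, which we also need in section 3.

LEMMA 2.2. *In bounding $P(\mathcal M_N^c)$ from above for a $K$-conditioned problem, we may assume that:* (i) $\Theta=\mathbb R^m$, (ii) *$\kappa=\frac12$ and $c=\gamma:=1/(6K)$,* (iii) *every $h(\cdot,\omega)$ is affine on $A$.*

*Proof.* Decrease $c$ so that $\kappa/c=K$, and add $2\kappa\operatorname{dist}(x,\Theta)$ to $h$. If $x'$ is a point of $\Theta$ nearest to $x$, the new objective at $x$ is at least

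$$f(x')+\kappa\|x-x'\|\ge f^*+c\operatorname{dist}(x,A).$$

Thus (A) holds on $\mathbb R^m$, and the Lipschitz constant is $3\kappa$. Since $A\subset\Theta$, the event $\mathcal M_N$ for the new unconstrained problem implies $\mathcal M_N$ for the original one. Division by $6\kappa$ gives (ii).

For $x,y\in A$, the variable $h(x,\omega)+h(y,\omega)-2h(\frac{x+y}2,\omega)$ is nonnegative and has mean zero, so it vanishes almost surely. Apply this to a countable dense set of pairs, discard a null set, and use continuity to obtain (iii). ∎

**Proof of Theorem 2.1(a).** The set $A$ has at most $2^n$ nonempty faces $F$. Choose a point $x_F$ in the relative interior of each. A convex function that is affine on $F$ has the same subdifferential, and hence the same directional derivatives, at all relative interior points of $F$ (see the proof of [11, Lemma 2.4]).

Let $S_F$ be the set of unit vectors $d$ with $f'(x_F,d)\ge\gamma$. It contains a $\gamma/2$-net of at most $(1+4/\gamma)^m$ points. At a net point, $\hat f_N'(x_F,d)$ is an average of i.i.d. variables in $[-\frac12,\frac12]$ with mean $f'(x_F,d)$. By Hoeffding's inequality it exceeds $\gamma/2$ except with probability $e^{-\gamma^2N/2}$. Hence, outside an event of the stated probability, $\hat f_N'(x_F,d)>0$ for all $F$ and all $d\in S_F$.

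Let $y\notin A$. Take a nearest point $x\in A$, and let $F$ be the face containing $x$ in its relative interior. By (A), the vector $(y-x)/\|y-x\|$ belongs to $S_F$, so $\hat f_N(y)>\hat f_N(x)$. As $\hat f_N$ is affine on $A$, the event $\mathcal M_N$ occurs. ∎

## 3. The square root law

By a *cube* we mean a translate of $[-t,t]^m$ with $t>0$. For a cube, Theorem 2.1(a) requires a sample size proportional to $m$. The following theorem gives the correct order.

THEOREM 3.1. *Let $\mathbb R^m$ carry the $\ell_1$ norm.*

(a) *For every $K\ge1$ there is a sequence $\varepsilon_N(K)\to0$, depending only on $K$, such that every $K$-conditioned problem whose solution set is a cube satisfies*

$$P(\mathcal M_N^c)\le\varepsilon_N(K)\qquad\text{for all }N\ge300K\sqrt m.$$

(b) *For $K\ge8$ and $m\ge64$ there is a $K$-conditioned polyhedral problem of the form* (1.3), *with $A=[0,1]^m$, such that*

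$$P(A_N\cap A\ne\emptyset)\le e^{-m/32}\qquad\text{for all }N\le K\sqrt m/20.$$

Part (b) is proved in section 4.1. Part (a) rests on three lemmas, for which we need some notation. Up to and including Lemma 3.2, the norm is arbitrary.

We apply Lemma 2.2. After a translation and a common rescaling of $x$ and $h$, we may take $A=[-1,1]^m$. Put

$$g(\omega):=\nabla h(0,\omega),\qquad D(x,\omega):=h(x,\omega)-h(0,\omega)-\langle g(\omega),x\rangle.$$

Then $\mathbb Eg=0$ and $\|g\|_*\le\frac12$. The function $D(\cdot,\omega)$ is convex, nonnegative, 1-Lipschitz and zero on $A$, and

$$\mathbb E\,D(x,\omega)\ge\gamma\operatorname{dist}(x,A). \tag{3.1}$$

The idea of separating the linear part from a nonnegative remainder, and applying multiplicative concentration to the remainder, is taken from [5].

Define

$$V:=-2\sum_{j=1}^Ng(\omega^j),\qquad G(x):=\sum_{j=1}^ND(x,\omega^j),\qquad \lambda_\xi(x):=\langle\xi,x\rangle-\|\xi\|_1 .$$

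Then

$$2N\Big[\hat f_N(x)-\min_A\hat f_N\Big]=2G(x)-\lambda_V(x). \tag{3.2}$$

Hence $\mathcal M_N$ occurs if the right side of (3.2) is positive for all $x\notin A$.

We write $z_i:=(|x_i|-1)_+$ and use two elementary facts:

- If $\xi_i\xi_i'\ge0$ for all $i$, then $\lambda_{\xi+\xi'}=\lambda_\xi+\lambda_{\xi'}$.
- We have $\lambda_\xi(x)\le\sum_i|\xi_i|z_i$. Equality holds if $z_i>0$ and $\xi_ix_i>0$ whenever $\xi_i\ne0$.

LEMMA 3.2. *For every $u$ with $\|u\|_*\le1$ there is a measurable $\xi^u(\omega)$ with $\mathbb E\,\xi^u=\gamma u$ such that, almost surely:* (i) $\|\xi^u\|_*\le1$, (ii) *$\xi_i^uu_i\ge0$ for all $i$, and $\xi_i^u=0$ if $u_i=0$,* (iii) $D(\cdot,\omega)\ge\lambda_{\xi^u(\omega)}$.

*Proof.* Let $s:=\operatorname{sign}(u)\in A$. By (3.1),

$$\mathbb ED(x,\omega)\ge\gamma\lambda_u(x)=\gamma\langle u,x-s\rangle,$$

so $\gamma u$ is a subgradient of $\mathbb ED$ at $s$. Every subgradient of a finite valued expectation of convex functions is the expectation of a measurable selection of their subgradients [10, Theorem 7.47]. This yields $\xi^u(\omega)\in\partial D(s,\omega)$ with mean $\gamma u$.

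Property (i) follows from the Lipschitz bound. Since $D$ vanishes on $A$, the vector $\xi^u$ is normal to $A$ at $s$, which is (ii). Consequently $\langle\xi^u,s\rangle=\|\xi^u\|_1$, and the subgradient inequality becomes (iii). ∎

From now on the norm is $\ell_1$. The next lemma shows that a few observations almost dominate any $\lambda_a$ with $a\in[-1,1]^m$ chosen in advance, without overshooting $a$ in any coordinate.

LEMMA 3.3. *For $a\in[-1,1]^m$ there is a vector $b$, measurable in $(a,\omega^1,\dots,\omega^k)$, such that each $b_i$ lies between $0$ and $a_i$, and*

$$\sum_{j=1}^kD(\cdot,\omega^j)\ge\lambda_b\quad\text{w.p.1},\qquad\mathbb E\|a-b\|_1\le m(1-\gamma)^k.$$

*Proof.* For $r\in[-1,1]^m$ and $0<t<1$, let $s(t)$ have coordinates $\operatorname{sign}(r_i)\mathbf 1\{|r_i|>t\}$. Put

$$\zeta(r,\omega):=\int_0^1\xi^{s(t)}(\omega)\,dt.$$

Only finitely many selections are involved, so $\zeta$ is jointly measurable. By Lemma 3.2, $\zeta_i$ lies between $0$ and $r_i$, $\mathbb E\zeta=\gamma r$, and $D(\cdot,\omega)\ge\lambda_\zeta$.

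Define $r^0:=a$, $r^j:=r^{j-1}-\zeta(r^{j-1},\omega^j)$ and $b:=a-r^k$. No coordinate changes sign, so the $k$ minorants add up to $\lambda_b$. Moreover $\mathbb E|r_i^k|=(1-\gamma)^k|a_i|$. ∎

The vector $V$ is not chosen in advance. We therefore divide the sample into short blocks and let each block work on a target computed from the other blocks. The point is that this leaves only a *bounded* remainder in almost every coordinate, although $|V_i|$ may be of order $\sqrt N$.

LEMMA 3.4. *Let $m\le N^2$ and $k:=\lceil N^{1/10}\rceil$. With probability tending to one as $N\to\infty$, at a rate depending only on $\gamma$, there exist $b\in\mathbb R^m$ and a set $E$ of at most $N^{15/8}$ indices such that:* (i) $G\ge\lambda_b$, (ii) *each $b_i$ lies between $0$ and $V_i$,* (iii) *$|V_i-b_i|\le30$ for $i\notin E$, and $|V_i-b_i|\le6k$ for $i\in E$.*

*Proof.* Partition $\{1,\dots,N\}$ into $L:=\lfloor N/k\rfloor$ blocks $B$ of sizes between $k$ and $2k$. Take $N$ so large that $10\le2k\le L/2$. Put $V^B:=-2\sum_{j\in B}g(\omega^j)$ and $v_i:=\operatorname{Var}(2g_i)$. Let

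$$\tau_i:=\begin{cases}10,&v_i\le N^{-1/2},\\2k,&v_i>N^{-1/2},\end{cases}\qquad a_i^B:=\begin{cases}(V_i-V_i^B)/L,&2\tau_i<|V_i-V_i^B|\le L,\\0,&\text{otherwise.}\end{cases}$$

The vector $a^B$ lies in $[-1,1]^m$ and is independent of the observations in $B$. Apply Lemma 3.3 to these observations, conditionally on the others, to obtain a vector $b^B$. Put

$$b:=\sum_Bb^B,\qquad E:=\{i:\ v_i>N^{-1/2},\ |V_i|\le6k\}.$$

Each of the following four events has probability tending to one. The concentration inequalities used can be found in [2, Chapter 2].

1. *$|V_i^B|\le\tau_i$ for all $i$ and $B$.* This is automatic if $\tau_i=2k$. Otherwise we use Bennett's inequality: a sum of independent centered variables in $[-1,1]$, with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2(ev/t)^t$. For $v=2kN^{-1/2}$ and $t=10$ this is $O(N^{-4})$. There are at most $N^3$ pairs $(i,B)$.

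2. *$|V_i|\le L/2$ for all $i$.* By Hoeffding's inequality, this fails with probability at most $2N^2e^{-L^2/(8N)}$.

3. *$\sum_B\|a^B-b^B\|_1\le\frac12$.* The expectation of this sum is at most $N^3(1-\gamma)^k$, and Markov's inequality applies.

4. *$|E|\le N^{15/8}$.* We have $\mathbb E|2g_i|^3\le v_i$. By the Berry–Esseen theorem [6, Section XVI.5], the distribution function of $V_i/\sqrt{Nv_i}$ is within $3/\sqrt{Nv_i}$ of the standard normal one. For $v_i>N^{-1/2}$ this gives $P(|V_i|\le6k)=O(kN^{-1/4})$. Hence $\mathbb E|E|=O(N^{37/20})$, and Markov's inequality applies because $37/20<15/8$.

Suppose that all four events occur. If $|V_i|\le\tau_i$, then every $a_i^B$ is zero, and so $b_i=0$. If $|V_i|>\tau_i$, then every $V_i-V_i^B$ has the sign of $V_i$, and

$$|b_i|\le\sum_B|a_i^B|\le L^{-1}\sum_B|V_i-V_i^B|=(1-1/L)|V_i|.$$

This proves (ii). It also shows that the vectors $b^B$ have no conflicting signs, so $G\ge\sum_B\lambda_{b^B}=\lambda_b$, which is (i).

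If $|V_i|>3\tau_i$, then $a_i^B=(V_i-V_i^B)/L$ for every $B$, and hence $|V_i-b_i|\le|V_i|/L+\frac12\le1$. If $|V_i|\le3\tau_i$, then $|V_i-b_i|\le3\tau_i$, and either $\tau_i=10$ or $i\in E$. This proves (iii). ∎

**Proof of Theorem 3.1(a).** The hypothesis means that $\gamma N\ge50\sqrt m$. In particular $m\le N^2$. Put

$$\nu:=\lceil\gamma N/20\rceil,\qquad\nu':=\lfloor\nu/\log(2m+1)\rfloor.$$

Split the coordinates into $\lceil m/\nu\rceil$ fixed groups of size at most $\nu$. Call an index set *admissible* if it lies in one group or has at most $\nu'$ elements. The number of vectors $s\in\{-1,0,1\}^m$ with admissible support is at most $m3^\nu+(2m+1)^{\nu'}\le2m3^\nu$.

For such an $s$, and for $i$ in its support, the variables $|\xi_i^s(\omega^j)|$ are i.i.d. in $[0,1]$ with mean $\gamma$. By Chernoff's bound, their sum is less than $\gamma N/2$ with probability at most $e^{-\gamma N/8}$. Hence all these sums are at least $\gamma N/2$, except with probability

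$$2m^23^\nu e^{-\gamma N/8}\le6N^4e^{-\gamma N/16}.$$

Suppose that this is the case. Given $x$ and an admissible $I$, take $s_i=\operatorname{sign}(x_i)$ if $i\in I$ and $z_i>0$, and $s_i=0$ otherwise. Lemma 3.2(iii) gives

$$G(x)\ge\frac{\gamma N}2\sum_{i\in I}z_i\qquad\text{for all }x\text{ and all admissible }I. \tag{3.3}$$

In particular, $G(x)>0$ for $x\notin A$.

Now take $b$ and $E$ from Lemma 3.4. Cover all coordinates by the groups, and cover $E$ by sets of size at most $\nu'$. By (3.3),

$$\lambda_{V-b}(x)\le30\sum_{i=1}^m z_i+6k\sum_{i\in E}z_i\le\theta\,G(x),$$

where

$$\theta:=\frac2{\gamma N}\Big[30\Big(\frac m\nu+1\Big)+6k\Big(\frac{N^{15/8}}{\nu'}+1\Big)\Big]\le\frac{1200\,m}{(\gamma N)^2}+O(N^{-1/40}\log N).$$

The first term on the right is at most $0.48$, and the implied constant depends only on $\gamma$. Thus $\theta<1$ once $N$ exceeds a number depending only on $K$. For $x\notin A$ we then have

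$$2G(x)-\lambda_V(x)=\big[G(x)-\lambda_b(x)\big]+\big[G(x)-\lambda_{V-b}(x)\big]\ge(1-\theta)G(x)>0.$$

By (3.2), $\mathcal M_N$ occurs. ∎

In the Euclidean norm the exponent of $m$ is the same, but that of $K$ changes. The upper bound is simpler, because Lemma 3.4 is not needed.

THEOREM 3.5. *Let $\mathbb R^m$ carry the Euclidean norm.*

(a) *For every $K\ge1$ there is a sequence $\varepsilon_N(K)\to0$ such that every $K$-conditioned problem whose solution set is a cube satisfies $P(\mathcal M_N^c)\le0.04+\varepsilon_N(K)$ for all $N\ge1500K^{3/2}\sqrt m$.*

(b) *For $K\ge10$ and $m$ sufficiently large in terms of $K$, there is a $K$-conditioned polyhedral problem, with $A=[0,1]^m$, such that $A_N\cap A=\emptyset$ for every sample of size $N\le K^{3/2}\sqrt m/180$.*

*Proof.* Part (b) is proved in section 4.2. For (a), use $\lceil m/\nu\rceil$ groups of size at most $\nu:=\lceil\gamma N/50\rceil$. Consider the nonzero integer vectors $s$ that are supported in one group and satisfy $\|s\|_2\le2\sqrt\nu$. They have $\|s\|_1\le2\nu$, so there are at most $m2^\nu\binom{3\nu}{\nu}\le m16^\nu$ of them.

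For $u=s/\|s\|_2$, the variable $\langle\xi^u,u\rangle$ lies in $[0,1]$ and has mean $\gamma$. Except with probability $16N^2e^{-\gamma N/16}$, we therefore have $\sum_j\langle\xi^u(\omega^j),u\rangle\ge\gamma N/2$ for all these $u$.

Let $z_I$ denote $z$ with the coordinates outside $I$ set to zero. Given $x$ and a group $I$ with $z_I\ne0$, put $\delta:=\|z_I\|_2/(2\sqrt\nu)$ and $s_i:=\operatorname{sign}(x_i)\lfloor z_i/\delta\rfloor$ for $i\in I$. This $s$ is one of the vectors above, and $\delta\|s\|_2\ge\|z_I\|_2/2$. Hence

$$G(x)\ge\sum_j\sum_i|\xi_i^u(\omega^j)|z_i\ge\delta\|s\|_2\,\frac{\gamma N}2\ge\frac{\gamma N}4\|z_I\|_2.$$

Since $\mathbb E\|V\|_2^2\le N$, we have $\|V\|_2^2\le25N$ with probability at least $0.96$. Squaring and summing over the groups then gives

$$\|V\|_2^2\,\|z\|_2^2\le\Big(\frac{20000\,m}{\gamma^3N^2}+\frac{400}{\gamma^2N}\Big)G(x)^2.$$

The first term in parentheses is at most 2. For large $N$ it follows that $\lambda_V(x)\le\|V\|_2\|z\|_2<2G(x)$ for all $x\notin A$, and (3.2) applies. ∎

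## 4. Examples

The three examples share a mechanism. Coordinates that the sample misses were used to defeat empirical minimization in [9]. A random linear term that records the sample, and steers the minimizer to where the sampled penalties vanish, appears in [4]. The additional task here is to keep the true objective sharp in every direction.

For a sample $Y^1,\dots,Y^N$ of zero-one vectors, put

$$U:=\{i:\ Y_i^j=0\text{ for all }j\},$$

and let $\mathbf 1_U$ be its indicator vector. If $N\le1/q$, the sample means satisfy

$$\bar Y_i-q=-q\quad(i\in U),\qquad\bar Y_i-q\ge0\quad(i\notin U). \tag{4.1}$$

Suppose, in addition, that $Y$ has $d$ independent Bernoulli coordinates of mean $q\le\frac12$. Then $|U|$ is binomial with mean $d(1-q)^N\ge d/4$, and Chernoff's bound gives

$$P(|U|\le d/8)\le e^{-d/32}. \tag{4.2}$$

### 4.1. The two-stage problem of the introduction

We prove Theorem 3.1(b). In (1.3) take

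$$c:=4/K,\qquad n:=\lfloor K\sqrt m/20\rfloor,\qquad q:=1/n,\qquad k:=\lceil2cn\rceil.$$

Then $c\le\frac12$ and $1\le cn\le\sqrt m/5$. Hence $n\ge2$ and $k\le3cn\le m$.

For $x\in\Theta$, the quantity $h(x,Y)+q\sum_ix_i$ is the optimal value of

$$\begin{aligned}\operatorname*{Min}_{p,w,u,v,s\,\ge\,0}\quad&\sum_ip_i+v+c\Big(ks+\sum_iu_i\Big)\\ \text{subject to}\quad&p_i\ge x_i+2Y_i-2,\qquad w_i\ge x_i-1,\\&v-\sum_lw_l\ge x_i+Y_i-2,\qquad s+u_i\ge x_i-1,\qquad i=1,\dots,m.\end{aligned}$$

So (1.3) is a two-stage linear program with fixed complete recourse and randomness only on the right-hand side. Its second stage has $3m+2$ nonnegative variables and $4m$ constraints.

We first check the conditioning. The three terms of (1.3) are convex and piecewise linear, with $\ell_1$ Lipschitz constants at most $1$, $2$ and $c$. Thus (B) holds with $\kappa=4$. The first term has mean zero. The other two are nonnegative and vanish on $[0,1]^m$.

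For $x\in\Theta$, the distance to this cube is $e_m(x)$. Let $J:=\{i:x_i>1\}$. If $|J|\le k$, the third term equals $c\,e_m(x)$. If $|J|>k$, then with probability at least

$$1-(1-q)^k\ge1-e^{-2c}\ge c$$

some $l\in J$ has $Y_l=1$, and the middle term is then at least $e_m(x)$. In both cases $f(x)\ge c\,e_m(x)$. Therefore $A=[0,1]^m$ and the problem is $K$-conditioned.

Now let $N\le n$. By (4.1), $\min_A\hat f_N=-q|U|$. Put $t:=1/(m+1)$ and $y:=(1+t)\mathbf 1_U\in\Theta$. We have $e_m(y)\le tm$ and $\max_l(y_l+Y_l^j)\le1+t$ for every $j$. So the middle term vanishes at $y$ in all sampled scenarios, and

$$\hat f_N(y)\le-q|U|-t\,(q|U|-ck).$$

Moreover $ck/q\le3c^2n^2\le3m/25<m/8$. Hence $|U|>m/8$ implies $\hat f_N(y)<\min_A\hat f_N$, and so $A_N\cap A=\emptyset$. An application of (4.2) completes the proof. ∎

Variance reduction is proposed in [11, Section 5] as a way to lower the sample size further. Suppose only that each $Y^j$ has the correct distribution, with arbitrary dependence between observations. This covers antithetic variates, Latin hypercube sampling and equally weighted randomized quasi-Monte Carlo. Then $\mathbb E(m-|U|)\le mN/n$, and Markov's inequality gives

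$$P(A_N\cap A\ne\emptyset)\le\frac{8N}{7n},\qquad N\le n.$$

All these schemes therefore also need a sample of order at least $K\sqrt m$.

### 4.2. A Euclidean variant

We prove Theorem 3.5(b). Put

$$c:=5/K,\qquad r:=\lceil7\sqrt{c^3m}\,\rceil,\qquad q:=r/m,\qquad k:=\lceil2c/q\rceil.$$

For large $m$ we have $r\le8\sqrt{c^3m}$ and $q\le c$, and hence $k\le3cm/r$. Let $Y$ be uniform on the zero-one vectors with exactly $r$ ones.

Choose a finite $\frac12$-net $W$ of the set of nonnegative unit vectors, and put $\phi(z):=2\max_{u\in W}\langle u,z\rangle$. This function is convex, piecewise linear, nondecreasing and 2-Lipschitz, and $\phi(z)\ge\|z\|_2$ for $z\ge0$. With $z_i:=(x_i-1)_+$ and $\Theta:=[0,2]^m$, let

$$h(x,Y):=r^{-1/2}\sum_i(Y_i-q)x_i+\Big[\phi(z)+\max_l(x_l+Y_l)-2\Big]_++c\max_{|I|\le k}\phi(z_I).$$

The Lipschitz constant is at most $1+3+2c\le5$. A given set of $k$ coordinates contains no one with probability at most $(1-q)^k$. The two cases of section 4.1 therefore give $f(x)\ge c\|z\|_2$ on $\Theta$. Thus $A=[0,1]^m$ and the problem is $K$-conditioned.

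If $N\le K^{3/2}\sqrt m/180$, then $N\le m/(2r)$. So (4.1) holds and $|U|\ge m/2$ for every sample. At $y=(1+t)\mathbf 1_U$, with $t>0$ small, the middle term vanishes in all sampled scenarios. Hence

$$\hat f_N(y)-\min_A\hat f_N\le t\Big(2c\sqrt k-\frac{q|U|}{\sqrt r}\Big)\le t\Big(2c\sqrt k-\frac{\sqrt r}2\Big).$$

This is negative because $16c^2k\le48c^3m/r<r$. ∎

### 4.3. A polytope that requires a linear sample

We prove Theorem 2.1(b); all norms here are $\ell_1$. Put

$$d:=\lfloor(m-1)/2\rfloor,\qquad k:=\lceil d/8\rceil,\qquad n:=\lfloor Kk/96\rfloor,\qquad q:=1/n.$$

Then $d\ge m/3$, $n\ge k\ge2$ and $n\ge Kk/192\ge Km/5000$. Let $Y$ have $d$ independent Bernoulli coordinates of mean $q$.

We first build a problem in $\mathbb R^d$, and then lift it to reduce the number of inequalities. Let $T(x)$ be the sum of the $k$ largest coordinates of $x$. Define $A_0:=\{x\ge0:T(x)\le k\}$ and

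$$h_0(x,Y):=\sum_i(Y_i-q)x_i+\Big[\max_{|I|=k,\ l\in I}\Big(\sum_{i\in I}x_i+Y_l\Big)-k-1\Big]_+.$$

This function is 2-Lipschitz, and its second term vanishes on $A_0$.

Suppose that $x\ge0$ and $T(x)>k$. The second term is at least $T(x)-k$ with probability at least $1-(1-q)^k\ge k/(2n)$. Also $kx/T(x)\in A_0$ and $\|x\|_1\le8T(x)$, so $\operatorname{dist}(x,A_0)\le8(T(x)-k)$. Consequently

$$\mathbb Eh_0(x,Y)\ge\frac k{16n}\operatorname{dist}(x,A_0),\qquad x\ge0. \tag{4.3}$$

Let $N\le n$ and $|U|\ge k$. Every $x\in A_0$ has $\sum_{i\in U}x_i\le|U|$. By (4.1), the sample average of $h_0$ is therefore at least $-q|U|$ on $A_0$.

At $y:=(1+1/k)\mathbf 1_U$, the second term of $h_0$ vanishes in all sampled scenarios. Indeed, if $l\in U$, then $Y_l^j=0$ and $\sum_{i\in I}y_i\le k+1$. If $l\notin U$, then $\sum_{i\in I}y_i\le k$. Thus the sample average of $h_0$ at $y$ is at most $-q|U|-q$.

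For $x\ge0$ we have $T(x)=\min_{s\ge0}\{ks+\sum_i(x_i-s)_+\}$. Hence $A_0$ is the projection of the polytope

$$Q:=\Big\{(x,u,s)\ge0:\ x_i\le s+u_i\ (i=1,\dots,d),\ \ ks+\sum_iu_i\le k\Big\}.$$

If $m$ is even, append a coordinate ranging over $[0,1]$. Then $Q\subset\mathbb R^m$ is defined by at most $2m$ inequalities. Write its points as $(x,w)$. By Hoffman's error bound [8], the fibers $\{w:(x,w)\in Q\}$ depend on $x\in A_0$ in a Lipschitz way in the Hausdorff metric, with some constant $H>0$.

Put $\epsilon:=q/(9H)$ and

$$\rho(x,w):=\min_{(x',w')\in Q}\big\{\epsilon H\|x-x'\|_1+\|w-\epsilon w'\|_1\big\}.$$

Take $h:=h_0+\rho$ and $\Theta:=[0,2k]^d\times\mathbb R^{m-d}$. This problem is polyhedral, satisfies (B) with $\kappa=3$, and has the solution set $A=\{(x,\epsilon w):(x,w)\in Q\}$.

Given $(x,w)$, let $(x',w')$ attain the minimum defining $\rho$, and let $x^0\in A_0$ be nearest to $x$. Choose $w^0$ in the fiber over $x^0$ with $\|w^0-w'\|_1\le H\|x^0-x'\|_1$. Comparison with the point $(x^0,\epsilon w^0)\in A$ gives

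$$\operatorname{dist}((x,w),A)\le2\operatorname{dist}(x,A_0)+\rho(x,w).$$

By (4.3), assumption (A) holds with $c=k/(32n)$, and $\kappa/c=96n/k\le K$.

Finally, choose $w'$ in the fiber over $\mathbf 1_U\in A_0$. Then $\rho(y,\epsilon w')\le\epsilon H|U|/k\le8q/9$, so

$$\hat f_N(y,\epsilon w')<-q|U|\le\min_A\hat f_N.$$

By (4.2), the condition $|U|\ge k$ fails with probability at most $e^{-d/32}\le e^{-m/96}$. ∎

## 5. Conclusions

The logarithmic sample size of the median problem in [11] does not extend to nonseparable problems with a cube of optimal solutions. This is so even for well conditioned two-stage linear programs with independent random data. For fixed $K\ge10$ and large $m$, the worst case at 95% confidence is of order $K\sqrt m$ in the $\ell_1$ norm and $K^{3/2}\sqrt m$ in the Euclidean norm. The square root is not explained by the number of facets of the cube: in the $\ell_1$ norm, for $K\ge96$, another polytope with no more facets requires a sample linear in $m$.

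The lower bounds concern exact optimality of solutions of (1.2). They do not restrict approximate optimality or other estimators. The upper bounds for cubes are asymptotic, and no attempt was made to optimize the constants or the sequences $\varepsilon_N(K)$. We have not determined the worst case when $K$ grows with $m$, nor which geometric property of a general polytope decides its sample size.

## REFERENCES

[1] F. Areces, J. Duchi and M. Sommers, "Finding a stationary point of a stochastic convex problem", arXiv:2607.06883, 2026.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[3] J.V. Burke and M.C. Ferris, "Weak sharp minima in mathematical programming", *SIAM J. Control and Optimization*, 31 (1993), 1340–1359.

[4] T. Burla and R. Livni, "All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension", arXiv:2602.08350, 2026.

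[5] D. Carmon, R. Livni and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization", arXiv:2311.05398, 2023.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[7] V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back", arXiv:1608.04414, 2016.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Research of the National Bureau of Standards*, 49 (1952), 263–265.

[9] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization", *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[10] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[11] A. Shapiro and T. Homem-de-Mello, "On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs", *SIAM J. Optimization*, 11 (2000), 70–86.

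[12] A. Shapiro, T. Homem-de-Mello and J. Kim, "Conditioning of convex piecewise linear stochastic programs", *Mathematical Programming*, 94 (2002), 1–19.

[13] L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions", arXiv:2607.20411, 2026.
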